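\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\err}{\mathrm{err}}

\title{Every VC class can be learned from improving agents:\\ few mistakes, but exponentially many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents improve their features in order to be accepted by a classifier, a single false positive can attract much of the population. For this reason even unions of two intervals cannot be PAC-learned with improvements from a training sample, and known positive results restrict the concept class, the distribution, or the agents. We show that these restrictions disappear once the learner can deploy classifiers and observe where the agents end up. A class is then learnable, for every distribution and every unknown improvement function, if and only if its VC-dimension $d$ is finite. Our learner makes $O(d^2\log T)$ expected mistakes on $T$ agents. We assume only that the agents' response to a classifier does not change over time and that nobody moves to a rejected point. The result extends to label noise, agnostic learning and agents who game the classifier, with an algorithm that needs only an ERM oracle. Our learners also use unlabeled samples, whose number is polynomial in $d$ and the dual VC-dimension. We prove that this is unavoidable: some classes require $2^{\Omega(d)}$ samples in total, although $\tilde O(d^2)$ labeled ones suffice at constant accuracy.
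\end{abstract}

\section{Introduction}

A lender publishes the rule by which it approves loans. Applicants who fall short pay down debt or build up savings until they pass, and many become good borrowers by doing so. But suppose the rule wrongly approves one profile that nobody in the training data had. If that profile is easy to reach, many applicants may end up there, and a rule with almost no error on the old population fails badly on the new one.

Attias et al.~\cite{attias} formalized this problem as \emph{PAC-learning with improvements} and showed that finite VC-dimension does not suffice for it. Sharma and Sun~\cite{ss} characterized proper learnability under all improvement functions by a property called \emph{nearly minimally consistent}, which fails even for halfspaces. Their other positive results assume a coverable or log-concave distribution with ball improvement sets, or a finite class on a graph of bounded degree. These works leave a basic question. \emph{Can everything that is learnable from agents who stand still also be learned from agents who improve?}

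A real lender has information that these models withhold. After publishing a rule, it sees the profiles with which applicants actually apply, and it learns who repays. It can then revise the rule. It is not clear that revision ever ends, because agents may respond to each correction by moving to another false positive. Standard online learning bounds the number of corrections by the Littlestone dimension, which is infinite already for thresholds.

We prove that with this feedback the answer is yes, and we determine the price. Mistakes and labels are polynomial in the VC-dimension. The total number of samples is, in the worst case, exponential in it.

\subsection{Contributions}

Let $d$ be the VC-dimension of the class and $d^*<2^{d+1}$ its dual VC-dimension.

\begin{itemize}
\item \textbf{A characterization for all improvement functions.} In Section~\ref{sec:char} we show that a class is learnable from deployments if and only if $d<\infty$. The learner knows neither the distribution, nor the improvement sets, nor the tiebreaking rule. It publishes $\tilde O(d^2)$ classifiers and uses $\tilde O(d^2/\varepsilon)$ labeled and $\tilde O(d^3d^*/\varepsilon)$ unlabeled samples. Online, it makes $O(d^2\log T)$ expected mistakes. It follows that every VC class can be learned with one-sided error using $\tilde O(d^2)$ subset queries.

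\item \textbf{An exponential lower bound.} In Section~\ref{sec:lower} we construct classes for which every learner needs $2^{\Omega(d)}$ samples, even if it knows the improvement function. So the worst-case sample complexity at constant accuracy is $2^{\Theta(d)}$. On these classes, unlabeled data reduce the number of mistakes from exponential to polynomial in $d$.

\item \textbf{Agnostic learning, noise and gaming.} In Section~\ref{sec:agnostic} we drop all assumptions on the labels and obtain vanishing average regret for every VC class, using an ERM oracle. This gives near-Bayes-optimal error under label noise on any distribution, and approximately performatively stable mixtures for strategic classification with unknown costs.
\end{itemize}

\subsection{Related work}

The closest work on improving agents is \cite{attias,ss,abd}. Technically, we build on the idea of Goel et al.~\cite{ghms} of measuring progress by how rich the version space is on clean samples, and of declining to commit where a mistake would bring no progress. They assume a known distribution. Known extensions to unknown distributions need an oblivious adversary or structure beyond finite VC-dimension \cite{yb,eg,begny,m26a}. Our agents are not oblivious, since they respond to a classifier computed from the samples. Appendix~\ref{app} gives more detail and credits the other tools we use.

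\section{Model}\label{sec:model}

Let $\cX$ be the instance space and $\cH\subseteq\{0,1\}^{\cX}$ the concept class. We take $\cX$ countable to avoid questions of measurability. No bound depends on its size. A classifier $h$ \emph{accepts} $x$ if $h(x)=1$ and \emph{rejects} it otherwise. Agents start at points drawn from an unknown distribution $\cD$.

In the model of \cite{attias,ss}, an agent at $x$ has an improvement set $\Delta(x)\subseteq\cX$. If $h$ rejects $x$ and accepts some point of $\Delta(x)$, the agent moves to such a point. Otherwise it stays. A \emph{tiebreaking rule} selects the destination as a function of $x$ and $h$. The label is the ground truth $f^*$ at the final position. Our upper bounds use only the following consequence of this model.

\begin{definition}\label{def:up}
A \emph{response} assigns to each classifier $h$ a distribution $P_h$ on $\cX\times\{0,1\}$, the law of an agent's final position and label. Write $P_h(x)$ for the probability of position $x$. The response is \emph{upward} if
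\[
P_h(x)\le\cD(x)\qquad\text{whenever } h(x)=0.
\]
The loss of $h$ is $\Loss(h)=\Pr_{(x,y)\sim P_h}[h(x)\ne y]$. The response is \emph{realizable} if there is an $f^*\in\cH$ such that $y=f^*(x)$ almost surely under every $P_h$.
\end{definition}

\begin{remark}
Every improvement function and tiebreaking rule give an upward response, because an agent who ends at a rejected point started there. If ties are broken in favor of false positives, then $\Loss(h)$ is exactly the improvement loss of \cite{attias,ss}. The definition also covers agents with private costs and agents who behave randomly. No continuity in $h$ is assumed.
\end{remark}

In each round the learner publishes a classifier $h$, not necessarily in $\cH$, and observes a fresh draw $(x,y)\sim P_h$. It makes a \emph{mistake} if $h(x)\ne y$. It is not told where the agent started or whether it moved. The learner may also draw unlabeled samples from $\cD$. If it has no separate source for them, it can obtain each one by publishing $h\equiv0$ for a round.

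\begin{definition}
The class $\cH$ is \emph{learnable from deployments} if for all $\varepsilon,\delta\in(0,1)$ there is a learner, with a bounded number of rounds and unlabeled samples, that has the following guarantee. For every $\cD$ and every realizable upward response, with probability at least $1-\delta$ it outputs $h$ with $\Loss(h)\le\varepsilon$.
\end{definition}

The \emph{dual VC-dimension} $d^*$ is the VC-dimension of the functions $f\mapsto f(x)$ on $\cH$, indexed by $x\in\cX$. It satisfies $d^*<2^{d+1}$~\cite{assouad}, and $d^*=O(d)$ for halfspaces. In upper bounds we replace $d$ and $d^*$ by $1$ if they are $0$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\varepsilon$ and $1/\delta$. For $V\subseteq\cH$ and $S\in\cX^m$, let $V[S]\subseteq\{0,1\}^m$ be the set of labelings of $S$ by members of $V$. We use three standard facts about classes of VC-dimension at most $d$.
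\begin{enumerate}
\item[(F1)] $|V[S]|\le(em/d)^d$ for $m\ge d$ (the Sauer--Shelah lemma).
\item[(F2)] At most $d\,|V[S]|$ unordered pairs in $V[S]$ differ in exactly one coordinate~\cite{hlw}.
\item[(F3)] There is an absolute constant $c\ge1$ such that, for i.i.d.\ points $s_1,\dots,s_m$ and independent uniform signs $\sigma_i$,
\[
\E\sup_f\Big|\frac1m\sum_if(s_i)-\E f(s_1)\Big|\le c\sqrt{d/m},\qquad
\E\sup_f\Big|\sum_i\sigma_if(s_i)\Big|\le c\sqrt{dm}.
\]
See \cite[Section 8.3]{versh}. We also apply this to the functions $(x,y)\mapsto\one[f(x)\ne y]$, which have the same VC-dimension, and to the dual class.
\end{enumerate}

\section{Characterizing learning with improvements from deployments}\label{sec:char}

\subsection{Random committees}

A \emph{committee} is a nonempty set of concepts. It \emph{splits} $x$ if its members disagree on $x$, and it is \emph{unanimous} on $x$ otherwise.

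Given a nonempty $V\subseteq\cH$, draw a \emph{seed} $\xi=(S,\tau)$ by taking $S\sim\cD^m$ and then $\tau$ uniformly from $V[S]$. The committee $C_\xi$ consists of all $f\in V$ that label $S$ by $\tau$. Such a committee rarely splits an agent who has not moved.

\begin{lemma}\label{lem:split}
If $x\sim\cD$ is independent of $\xi$, then $\Pr[C_\xi\text{ splits }x]\le 2d/(m+1)$.
\end{lemma}
\begin{proof}
Let $S'=(S,x)$, and let $e_i$ count the pairs in $V[S']$ that differ only in coordinate $i$. Given $S'$, the probability of a split is $e_{m+1}/|V[S]|\le2e_{m+1}/|V[S']|$. The coordinates of $S'$ are exchangeable, and $\sum_ie_i\le d\,|V[S']|$ by (F2).
\end{proof}

We will publish a vote among $N$ random committees. The difficulty is that the agents see this vote. They may move to a point that refutes these particular committees and no others. The next lemma shows that a batch of such points must nevertheless count against a \emph{fresh} committee.

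We state it for an arbitrary distribution of seeds on a countable set. A \emph{trial} draws $N$ independent seeds and then records one labeled point, whose law is a fixed but arbitrary function of the seeds. For a list $W$ of labeled points, $\err_W(f)$ is the fraction that $f$ mislabels.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $W$ be the points recorded in $n$ independent trials. For every possible $W$ and every seed $\xi$, fix an arbitrary concept $g_{W,\xi}\in\cH$. Let $(\xi_1,\dots,\xi_N,x,y)$ be one more independent trial, and let $\xi$ be a seed independent of everything else. Then
\[
\E\Big[\frac1N\sum_{i=1}^N\one[g_{W,\xi_i}(x)\ne y]\Big]\le\E\big[\err_W(g_{W,\xi})\big]+c\sqrt{d^*/N}+c\sqrt{d/n}.
\]
\end{lemma}
\begin{proof}
Given $W$, the concepts $g_{W,\xi_i}$ are i.i.d. So (F3) for the dual class gives
\[
\E\sup_{x'\in\cX}\Big|\frac1N\sum_ig_{W,\xi_i}(x')-\E_\xi\, g_{W,\xi}(x')\Big|\le c\sqrt{d^*/N}.
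\]
The supremum covers the point $x$, however it depends on the $\xi_i$. Hence the left side of the lemma is at most $\Pr[g_{W,\xi}(x)\ne y]+c\sqrt{d^*/N}$.

Let $Q$ be the marginal law of the point recorded in a trial. Then $W\sim Q^n$, and $(x,y)\sim Q$ is independent of $(W,\xi)$. Therefore
\[
\Pr[g_{W,\xi}(x)\ne y]\le\E\big[\err_W(g_{W,\xi})\big]+\E\sup_{f\in\cH}\Big(\Pr_Q[f(x)\ne y]-\err_W(f)\Big).
\]
The last term is at most $c\sqrt{d/n}$ by (F3).
\end{proof}

\subsection{Our characterization}

\begin{theorem}\label{thm:main}
A class $\cH$ is learnable from deployments if and only if its VC-dimension $d$ is finite. If $d<\infty$, there are learners with the following guarantees for every $\cD$ and every realizable upward response.
\begin{enumerate}
\item[(a)] In $T\ge2$ rounds, the online learner makes $O(d^2\log T)$ mistakes and draws $O(d^3d^*T\log T)$ unlabeled samples, both in expectation.
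\item[(b)] With probability at least $1-\delta$, the PAC learner outputs $h$ with $\Loss(h)\le\varepsilon$. It publishes $\tilde O(d^2)$ classifiers over $\tilde O(d^2/\varepsilon)$ rounds and draws $\tilde O(d^3d^*/\varepsilon)$ unlabeled samples.
\end{enumerate}
\end{theorem}

\begin{algorithm}[t]
\caption{Conservative committee vote}\label{alg:real}
\textbf{Input}: an integer $w\ge1$. Set $m=32dw$, $N=\lceil(32c)^2d^*\rceil$ and $n=\lceil(32c)^2d\rceil$.
\begin{algorithmic}[1]
\STATE $V\gets\cH$.
\FOR{phase $k=1,2,\dots$}
\FOR{each of $n$ trials}
\STATE Draw $N$ fresh seeds for $V$ and form their committees.
\STATE Let $h(x)=1$ if at least $N/2$ committees unanimously accept $x$, and $h(x)=0$ otherwise.
\STATE Publish $h$ until it makes a mistake or $w$ rounds have passed. Record the last $(x,y)$ observed.
\ENDFOR
\STATE Remove from $V$ every concept that mislabels one of the $n$ recorded points.
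\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
If nobody moves, every observation can be simulated from an ordinary labeled example. So finite VC-dimension is necessary by the standard PAC lower bound.

For sufficiency, consider Algorithm~\ref{alg:real}. Note that $f^*$ always remains in $V$. Call a trial \emph{quiet} if it has no mistake. We show that a quiet trial occurs soon, using the potential
\[
\Psi(V)=\E_{S\sim\cD^m}\ln|V[S]|.
\]
It is nonnegative and never increases, and $\Psi(\cH)\le d\ln(32ew)$ by (F1).

Condition on the history before a phase. Let $V$ and $V'$ be the version spaces before and after the phase. The $n$ trials of the phase are i.i.d. We claim that
\begin{equation}\label{eq:drop}
\Pr[\text{a trial is quiet}]\le\tfrac14\quad\Longrightarrow\quad\E[\Psi(V)-\Psi(V')]\ge\tfrac1{16}.
\end{equation}

\emph{Mistakes refute many committees.} In a trial, call $x$ \emph{contested} if $h(x)=0$ and more than $N/4$ committees split $x$. By Lemma~\ref{lem:split} and Markov's inequality, the expected $\cD$-mass of the contested points is at most $8d/(m+1)\le1/(4w)$. Contested points are rejected and the response is upward, so the same bound holds for their $P_h$-mass. By a union bound over $w$ rounds, the recorded point is contested with probability at most $1/4$.

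Under the hypothesis of \eqref{eq:drop}, the recorded point $(x,y)$ is therefore an uncontested mistake with probability at least $1/2$. There are two cases.
\begin{itemize}
\item \textbf{Case 1:} $h(x)=1$ and $y=0$. At least $N/2$ committees unanimously accept $x$.
\item \textbf{Case 2:} $h(x)=0$ and $y=1$. Fewer than $N/2$ committees unanimously accept $x$ and at most $N/4$ split it. So more than $N/4$ unanimously reject it.
\end{itemize}
Thus the expected fraction of a trial's committees that are unanimously wrong on its recorded point is at least $1/8$.

\emph{Fresh committees are eliminated.} Let $W$ be the points recorded in the phase. They determine $V'$. Say that a seed $\xi$ is \emph{eliminated} if $C_\xi\cap V'=\emptyset$. Let $g_{W,\xi}=f^*$ if $\xi$ is eliminated, and let $g_{W,\xi}$ be a member of $C_\xi\cap V'$ otherwise. In both cases $\err_W(g_{W,\xi})=0$.

Now imagine one more independent trial for $V$. If $C_{\xi_i}$ is unanimously wrong on its recorded point $(x,y)$, then either $\xi_i$ is eliminated or $g_{W,\xi_i}(x)\ne y$. Lemma~\ref{lem:transfer} gives
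\[
\tfrac18\le\Pr[\xi\text{ is eliminated}]+\tfrac1{32}+\tfrac1{32}.
\]
A seed $(S,\tau)$ is eliminated exactly when $\tau\notin V'[S]$. Using $1-r\le-\ln r$, we get
\[
\tfrac1{16}\le\Pr[\xi\text{ is eliminated}]=\E\Big[1-\frac{|V'[S]|}{|V[S]|}\Big]\le\E[\Psi(V)-\Psi(V')],
\]
which proves \eqref{eq:drop}.

\emph{Counting phases.} Let $k^*$ be the first phase with a quiet trial, and let $\Psi_k$ be the potential at the start of phase $k$. By \eqref{eq:drop},
\[
\tfrac1{16}\Pr[k^*\ge k]\le\E[\Psi_k-\Psi_{k+1}]+\Pr[k^*=k].
\]
Summing over $k$ gives $\E k^*\le16(\Psi(\cH)+1)$. So the expected number of trials up to and including the first quiet one is at most
\[
R:=16n\big(1+d\ln(32ew)\big)=O(d^2\log(2w)).
\]
Each trial has at most one mistake, lasts at most $w$ rounds, and draws $Nm=O(dd^*w)$ unlabeled samples.

For (a), take $w=T$. The horizon is reached by the end of the first quiet trial.

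For (b), output the classifier of the first quiet trial. If none occurs within $\lceil2R\rceil$ trials, restart, and give up after $\lceil\log_2(2/\delta)\rceil$ attempts. By Markov's inequality we give up with probability at most $\delta/2$. There are at most $R'=O(d^2\log(2w)\log(2/\delta))$ trials in all. A trial whose classifier has loss above $\varepsilon$ is quiet with probability at most $e^{-\varepsilon w}$. Finally, $R'e^{-\varepsilon w}\le\delta/2$ for a suitable $w=O\big(\frac1\varepsilon\log\frac{2d}{\varepsilon\delta}\big)$.
\end{proof}

\subsection{Learning with one-sided error}

Sharma and Sun connect improvements to learning without false positives~\cite{nat}, which is impossible for many VC classes from random examples alone. A \emph{subset query}~\cite{angluin} asks whether a classifier has a false positive, and returns one if it does.

\begin{corollary}
Suppose that the answer to a subset query is a fixed but arbitrary function of the queried classifier. Every class of VC-dimension $d$ can be learned from $\tilde O(d^3d^*/\varepsilon)$ labeled examples and $\tilde O(d^2)$ subset queries so that, with probability at least $1-\delta$, the output has error at most $\varepsilon$ and no false positive anywhere in $\cX$.
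\end{corollary}
\begin{proof}
Add a point $z$ that all concepts reject. This keeps $d$ and raises $d^*$ by at most one. Let half of the agents start at $z$, and let the others be drawn from $\cD$ and never move. Agents at $z$ move to the answer to the subset query for $h$, if there is one. This response is upward and realizable, and it can be simulated with one query per published classifier. Apply Theorem~\ref{thm:main}(b) with accuracy $\varepsilon/2$. Any false positive would cause loss at least $1/2$.
\end{proof}

\subsection{Discussion}

Rejection plays the role of abstention here. Agents cannot enter a rejected region, so rejecting costs no more than the region's original mass. Without the upward condition, the response could put all its mass on an adversarial counterexample. That is learning from equivalence queries, which is governed by the Littlestone dimension~\cite{little}.

The algorithm also delays its updates on purpose. Freezing $V$ for $O(d)$ trials makes the recorded points i.i.d., which is what Lemma~\ref{lem:transfer} needs. This is where we use that the response does not change over time.

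\section{Sample complexity lower bound}\label{sec:lower}

For halfspaces, all bounds in Theorem~\ref{thm:main} are polynomial in the dimension. In general $d^*$ can be exponential in $d$, and one might suspect that it is an artifact of Lemma~\ref{lem:transfer}. We show that it is not.

\begin{theorem}\label{thm:lower}
For every $M\ge2$ there are a finite class $\cH$ of VC-dimension $O(\log M)$ and an improvement function $\Delta$ with the following property. For every learner whose rounds and unlabeled samples number at most $M$ in total, there are $f^*\in\cH$, a distribution $\cD$ and a tiebreaking rule such that, with probability at least $0.9$, every classifier that the learner publishes or outputs has loss at least $1/4$.
\end{theorem}

The class has many nested levels. Each level contains negative points, called traps, that look like unseen members of the positive population. A classifier that accepts much of the population will accept a trap. The mistake reveals a few levels, but the next level is still hidden. To keep the VC-dimension small, we arrange that three suitable points identify all the levels that matter for a given labeling.

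\subsection{Hiding a complex}

A \emph{complex} on a finite set $Y$ is a family of subsets, called \emph{faces}, that contains all singletons and is closed under taking subsets. We embed many copies of $Y$ in a larger set, so that one face reveals nothing about its origin while three faces can identify the copy.

\begin{lemma}\label{lem:hide}
For every complex on $Y$ and every $\gamma>0$ there are a finite set $X$ and a finite family $\Phi$ of injections $Y\to X$ whose images cover $X$, with the following properties. The faces of $X$ are defined as the images of faces of $Y$ under members of $\Phi$, and probabilities refer to a uniform $\varphi\in\Phi$.
\begin{enumerate}
\item[(a)] If distinct points $y_1,\dots,y_t$ form a face, the law of $(\varphi(y_1),\dots,\varphi(y_t))$ depends only on $t$.
\item[(b)] For every face $F$ of $Y$ and every $x\in X$, we have $\Pr\big[x\in\varphi(Y\setminus F)\bigm|\varphi|_F\big]\le\gamma$.
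\item[(c)] For every face $F$ of $X$ and every $\varphi\in\Phi$, the set $\varphi^{-1}(F)$ is a face of $Y$.
\item[(d)] For any faces $F_1,F_2,F_3$ of $X$, there is at most one $\varphi\in\Phi$ for which none of the three sets $\varphi^{-1}(F_i\cup F_j)$, $i\ne j$, is a face.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Tags.} A \emph{tag} consists of a color in $\{1,\dots,|Y|\}$, a bit $b(K)$ for every set $K$ of colors containing that color, and a serial number in $\{1,\dots,\lceil|Y|/\gamma\rceil\}$. Consider a nonempty set of tags with distinct colors, and let $K$ be its set of colors. Its \emph{parity} is the sum modulo $2$ of its members' bits $b(K)$. A set of tags is \emph{flat} if its colors are distinct and all its nonempty subsets have parity $0$.

Let $U$ be the set of maps $u$ from $Y$ to tags that use each color once and such that, for nonempty $Q\subseteq Y$, the parity of $u(Q)$ is $0$ exactly when $Q$ is a face. Then
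\begin{equation}\label{eq:flat}
u(Q)\text{ is flat}\iff Q\text{ is a face}.
\end{equation}
In a uniform $u\in U$, the colors form a uniform bijection and the serial numbers are independent and uniform. Independently for each $K$, the bits $b(K)$ are uniform subject to one parity constraint.

Consider the tags of a face $\{y_1,\dots,y_t\}$. If $K$ is contained in their set of colors, their bits $b(K)$ are uniform subject to parity $0$. Otherwise their bits $b(K)$ are uniform and unconstrained. So the law of $(u(y_1),\dots,u(y_t))$ depends only on $t$.

\emph{Shares.} Identify $U$ with the group $\mathbb Z_{|U|}$. We index $\Phi$ by all vectors $\zeta=(\zeta_I)$ that have one coordinate $\zeta_I\in\mathbb Z_{|U|}$ for every flat set $I$. Put $u_\zeta=\sum_I\zeta_I\in U$ and
\[
\varphi_\zeta(y)=\big(u_\zeta(y),\ (\zeta_I)_{I\not\ni u_\zeta(y)}\big).
\]
Thus a point displays its tag and the coordinates of all flat sets that do not contain this tag. Let $X$ be the union of the images.

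Let $F$ be a face, and condition on $u_\zeta=u$, which is uniform on $U$. The set $u(F)$ is flat, and no point of $\varphi_\zeta(F)$ displays its coordinate. So the displayed coordinates are independent and uniform, and they carry no information about $u$ beyond $u|_F$. This proves (a). It also shows that the serial numbers outside $F$ are still uniform given $\varphi_\zeta|_F$, so a union bound proves (b).

The tags of a face of $X$ form a flat set. So (c) follows from \eqref{eq:flat}.

For (d), choose $\eta^i$ with $F_i\subseteq\varphi_{\eta^i}(Y)$. Suppose $\zeta\ne\zeta'$, say $\zeta_I\ne\zeta'_I$. Each $\eta^i_I$ differs from $\zeta_I$ or from $\zeta'_I$. After possibly swapping $\zeta$ and $\zeta'$, there are $i\ne j$ such that both $\eta^i_I$ and $\eta^j_I$ differ from $\zeta_I$. A point of $(F_i\cup F_j)\cap\varphi_\zeta(Y)$ then cannot display coordinate $I$, so its tag lies in $I$. By \eqref{eq:flat}, $\varphi_\zeta^{-1}(F_i\cup F_j)$ is a face.
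\end{proof}

\subsection{The concept class}

Set $a=100M$, $\ell=20M$ and $J=(M+1)\ell+1$. Choose $\gamma>0$ with $8^M(\ell+1)(a+1)\gamma\le0.05$.

Let $X_0=A$ be a set of $a$ points, all of whose subsets are faces. For $k=1,\dots,J$, form $Y_k$ from $X_{k-1}$ by adding a new point $y_B$ for every face $B$ of $X_{k-1}$ with $|B|\le a$. The faces of $Y_k$ are the faces of $X_{k-1}$ and the subsets of the sets $B\cup\{y_B\}$. Let $(X_k,\Phi_k)$ be given by Lemma~\ref{lem:hide} for $Y_k$. Every face has at most $a+1$ points.

A \emph{world} is a tuple $(\varphi_1,\dots,\varphi_J)\in\Phi_1\times\dots\times\Phi_J$. It defines sets $E_k\subseteq X_k$ and $E_k'\subseteq Y_k$ by
\[
E_0=\emptyset,\qquad E'_k=E_{k-1}\cup\{y_B:B\cap E_{k-1}=\emptyset\},\qquad E_k=\varphi_k(E'_k).
\]
The instance space is $\cX=X_J\cup\{z\}$, where $z$ is a new point. The concept of a world rejects exactly $E_J\cup\{z\}$. The class $\cH$ consists of the concepts of all worlds.

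We first note that
\begin{equation}\label{eq:one}
\text{every face of $Y_k$ contains at most one point of $E'_k$.}
\end{equation}
Suppose that every face of $X_{k-1}$ contains at most one point of $E_{k-1}$, as is true for $k=1$. Then \eqref{eq:one} holds, since $y_B\in E'_k$ only if $B$ misses $E_{k-1}$. By Lemma~\ref{lem:hide}(c), every face of $X_k$ then contains at most one point of $E_k$, and the induction continues.

\begin{lemma}\label{lem:vc}
The class $\cH$ has VC-dimension $O(\log M)$.
\end{lemma}
\begin{proof}
A face $F$ of $Y_k$ contains at most one new point. Let $\pi(F)=B$ if it contains $y_B$, and let $\pi(F)=F$ if it contains none. The map $\pi$ sends faces of $Y_k$ to faces of $X_{k-1}$ and preserves inclusion. Given a world and $x\in X_J$, define faces $F_k(x)$ of $X_k$ by
\[
F_J(x)=\{x\},\qquad F_{k-1}(x)=\pi\big(\varphi_k^{-1}(F_k(x))\big).
\]
The face $F_k(x)$ depends only on $x$ and $\varphi_{k+1},\dots,\varphi_J$. By the definition of $E_k$, the set $F_k(x)\cap E_k$ is determined by $F_k(x)$, $\varphi_k$ and $F_{k-1}(x)\cap E_{k-1}$. So for every $k$,
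\begin{equation}\label{eq:label}
\text{the label of $x$ is determined by $\varphi_{k+1},\dots,\varphi_J$ and $F_k(x)\cap E_k$.}
\end{equation}

Say that $x$ and $x'$ are \emph{merged at level $k$} if $G=\varphi_k^{-1}(F_k(x)\cup F_k(x'))$ is a face. In that case $F_{k-1}(x)\cup F_{k-1}(x')\subseteq\pi(G)$. By Lemma~\ref{lem:hide}(c), they are then merged at all lower levels too.

Fix a set $Z\subseteq X_J$ of $r\ge1$ points. For a given world, let $Z_k=\bigcup_{x\in Z}F_k(x)$, and take the largest $k$ with $|Z_k\cap E_k|\le2$. It exists because $E_0=\emptyset$.

Suppose $k<J$. Choose three points of $Z_{k+1}\cap E_{k+1}$, and choose $x_1,x_2,x_3\in Z$ whose faces $F_{k+1}(x_i)$ contain them respectively. By \eqref{eq:one}, no two of the $x_i$ are merged at level $k+1$. Hence no two are merged at any higher level. By Lemma~\ref{lem:hide}(d), the triple $(x_1,x_2,x_3)$ determines $\varphi_J$. It therefore determines the faces $F_{J-1}(x_i)$, then $\varphi_{J-1}$, and so on down to $\varphi_{k+1}$. These maps determine $Z_k$.

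By \eqref{eq:label}, the labeling of $Z$ is thus determined by $k$, a triple from $Z$ (unnecessary if $k=J$), and a subset of $Z_k$ of size at most two. Since $|Z_k|\le r(a+1)$, the number of labelings is at most
\[
(J+1)\,r^3\,\big(r(a+1)+1\big)^2=O(M^4r^5).
\]
If $Z$ is shattered, this is at least $2^r$, so $r=O(\log M)$. The point $z$ lies in no shattered set.
\end{proof}

\subsection{The agents}

In a given world, the injections $X_0\subseteq Y_1\to X_1\subseteq Y_2\to\dots\to X_J$ carry every point $v$ of these sets to a point $\bar v\in X_J$. We use the same notation for sets of points, and write $A_k$ for the image of $A$ in $X_k$. Each $A_k$ is a face.

For a new point $y_B$ of $Y_k$, call $\bar y_B$ a \emph{trap of level $k$} with \emph{support} $\bar B$. By injectivity, $\bar A$ contains no trap, and a support contains only traps of lower level. Every point of $\bar E_k$ is a trap of level at most $k$. In particular, all points of $\bar A$ are positive.

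A trap is \emph{pure} if its support contains no trap. A pure trap has $B\cap E_{k-1}=\emptyset$, so it is negative. Order the traps by decreasing level, and within a level by a fixed order of the faces $B$. Also fix an order of $\cX$.

The distribution $\cD$ puts mass $1/2$ on $z$ and spreads the rest uniformly over $\bar A$. The improvement function is the same in all worlds: $\Delta(z)=\cX$, and $\Delta(x)=\{x\}$ for $x\ne z$. Call $h$ \emph{generous} if it accepts at least half of $\bar A$. The agent $z$ moves when $h(z)=0$ and $h\not\equiv0$, and it breaks ties as follows.
\begin{itemize}
\item If $h$ is generous and accepts a pure trap, $z$ moves to the first pure trap that $h$ accepts.
\item Otherwise, $z$ moves to the first point of $\cX$ that $h$ accepts.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the world uniformly, so that $\varphi_1,\dots,\varphi_J$ are independent. It suffices to prove the probability bound on average over worlds.

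Treat each unlabeled sample as a round with $h\equiv0$. So the learner publishes $h_1,\dots,h_M$ and outputs $h_{M+1}$. We give it in advance a sample $S=(\bar s_1,\dots,\bar s_M)$, where the $s_i$ are independent and uniform in $A$. In each round we tell it the final position and label of $z$. With this information it can simulate the real interaction. Fix the $s_i$ and the learner's random coins, so that only the world is random. Let $\cF_j$ be the information consisting of $S$ and $\varphi_{j+1},\dots,\varphi_J$. It grows as $j$ decreases, and it determines all traps of level above $j$ together with their supports.

\medskip\noindent\textbf{Claim 1.} \emph{Let $j\ge1$, and let $Q\subseteq X_J$ be determined by $\cF_j$, with $|Q|\le a+1$. Then $Q$ contains a trap of level at most $j$ with probability at most $(a+1)\gamma$.}

\smallskip
Condition on all $\varphi_i$ with $i\ne j$ and on the restriction of $\varphi_j$ to the face $A_{j-1}$. This fixes $Q$. A trap of level at most $j$ is the image of a point of $\varphi_j(Y_j\setminus A_{j-1})$. So the claim follows from Lemma~\ref{lem:hide}(b).

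\medskip\noindent\textbf{Claim 2.} \emph{Let $j\ge\ell$, and let $h$ be determined by $\cF_j$. The probability that $h$ is generous but accepts no trap with level in $(j-\ell,j]$ is at most $(3/4)^\ell$.}

\smallskip
Let $C$ be the number of points of $\bar A\setminus S$ that $h$ accepts. If $h$ is generous, then $C\ge49M$. Fix $k\in(j-\ell,j]$, and let $v_k$ be the level-$k$ trap with $B=A_{k-1}$. The set $A_{k-1}\cup\{y_{A_{k-1}}\}$ is a face of $Y_k$. Apply Lemma~\ref{lem:hide}(a) to $\varphi_k$ with the other maps fixed, and then average over $\varphi_1,\dots,\varphi_{k-1}$. It follows that, given $\cF_k$, the points of $\bar A\setminus S$ (indexed by their preimages in $A$) together with $v_k$ form an exchangeable list. This list has length at most $a$. So for $i\ge a/4=25M$,
\[
\Pr[h(v_k)=0,\ C\ge i\mid\cF_k]\le\tfrac34\Pr[C+h(v_k)\ge i\mid\cF_k]\le\tfrac34\Pr[C\ge i-1\mid\cF_k].
\]
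Let $G_k$ be the event that $h$ accepts no trap with level in $(k,j]$. It is determined by $\cF_k$, and $G_{k-1}\subseteq G_k\cap\{h(v_k)=0\}$. Hence
\[
\Pr[G_{k-1},\ C\ge i]\le\tfrac34\Pr[G_k,\ C\ge i-1].
\]
Apply this $\ell$ times, starting from $k=j-\ell+1$ and $i=49M$. The value of $i$ stays above $25M$, and the claim follows.

\medskip\noindent\textbf{Simulated runs.} The move of $z$ depends on whether $h_t$ is generous, which may leak information about deep levels. We handle this by trying all possibilities.

Let $j_t=J-t\ell$, so that $j_{M+1}=1$. For each $\beta\in\{0,1\}^{M+1}$, run the learner with the following simulated answers in rounds $t=1,\dots,M+1$. Write $j=j_t$, and use the first rule that applies.
\begin{enumerate}
\item If $h_t(z)=1$ or $h_t\equiv0$, answer $(z,0)$.
\item If $\beta_t=1$ and $h_t$ accepts a trap of level above $j$ whose support contains no trap of level above $j$, answer the first such trap, with label $0$.
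\item Answer the first point $x$ of $\cX$ that $h_t$ accepts. Give it the label computed as in \eqref{eq:label} under the assumption $F_j(x)\cap E_j=\emptyset$.
\end{enumerate}
By induction, for fixed $\beta$ the classifier $h_t$ is determined by $\cF_{j_{t-1}}$, and the answer to it is determined by $\cF_{j_t}$. Call the pair $(\beta,t)$ \emph{bad} if one of the following occurs.
\begin{itemize}
\item The classifier $h_t$ is generous but accepts no trap with level in $(j_t,j_{t-1}]$. By Claim 2, this has probability at most $(3/4)^\ell$.
\item For some $k\in(j_t,j_{t-1}]$, the first level-$k$ trap accepted by $h_t$ exists and is not pure. Its support is determined by $\cF_{k-1}$. By Claim 1, this has probability at most $\ell(a+1)\gamma$.
\item Rule 2 returns a trap that is not pure, or rule 3 returns a wrong label. Apply Claim 1 with $j=j_t$ to the support of the trap, or to the image of $F_j(x)$ in $X_J$. This has probability at most $(a+1)\gamma$.
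\end{itemize}
There are $2^{M+1}(M+1)\le8^M$ pairs, and $8(3/4)^{20}<0.03$. By the choice of $\gamma$, with probability at least $0.9$ no pair is bad.

Suppose that no pair is bad. Let $\beta_t$ indicate whether the $t$-th classifier of the real run is generous. We check by induction on $t$ that the simulated run for this $\beta$ equals the real run. Rule 1 is always correct, so suppose it does not apply. If $h_t$ is not generous, rule 3 gives the true move and the true label.

If $h_t$ is generous, it accepts a pure trap of level above $j_t$, so rule 2 applies. The candidates of rule 2 include all accepted pure traps of level above $j_t$, and the first candidate is pure. Traps of lower level come later in the order. So the answer is the first accepted pure trap, which is the true move.

Finally, consider any $h_t$ in the real run. If it is not generous, it rejects positive agents of mass at least $1/4$ who cannot move. If it is generous, then $z$ is either accepted where it stands or moves to a pure trap, and the loss is at least $1/2$. Lemma~\ref{lem:vc} gives the bound on the VC-dimension.
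\end{proof}

\subsection{Discussion}

Fix $\varepsilon=\delta=1/5$. Together, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case total sample complexity over classes of VC-dimension at most $d$ is $2^{\Theta(d)}$. The hard class has $d^*<2^{d+1}\le M^{O(1)}$, so a polynomial dependence on $d^*$ is necessary in the worst case.

On this class, a learner without a separate source of unlabeled data makes $\Omega(M)$ expected mistakes in $M$ rounds. With $\mathrm{poly}(M)$ unlabeled samples, Algorithm~\ref{alg:real} makes $O(\log^3M)$.

\section{Agnostic learning and label noise}\label{sec:agnostic}

\subsection{An oracle-efficient algorithm}

We now allow arbitrary labels. The learner publishes acceptance probabilities $p:\cX\to[0,1]$, observes $(x,y)\sim P_p$, and suffers the loss $|p(x)-y|$. The response is upward if $P_p(x)\le\cD(x)$ whenever $p(x)=0$.

A seed $\xi$ now consists of $m$ points $s_i\sim\cD$ and $m$ uniform signs $\sigma_i$, all independent. Write $\xi(f)=2\sum_i\sigma_if(s_i)$. For a function $L:\cH\to\mathbb R$ with finitely many values, define the committee
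\[
C(L,\xi)=\Big\{f\in\cH:\ L(f)-\xi(f)\le1+\min_{g\in\cH}\big(L(g)-\xi(g)\big)\Big\}.
\]
If $L$ is an empirical error, these are its near-minimizers after the data are padded with randomly labeled points.

\begin{algorithm}[t]
\caption{Conservative perturbed leaders}\label{alg:agn}
\textbf{Input}: $\varepsilon\in(0,1)$. Set $m=\lceil d/\varepsilon^4\rceil$, $N=\lceil d^*/\varepsilon^2\rceil$, $n=\lceil d/\varepsilon^2\rceil$ and $K=\lceil d/\varepsilon^3\rceil$.
\begin{algorithmic}[1]
\STATE $L_1\gets0$.
\FOR{phase $k=1,\dots,K$}
\FOR{each of $n$ rounds}
\STATE Draw fresh seeds $\xi_1,\dots,\xi_N$ and form the committees $C(L_k,\xi_i)$.
\STATE Let $q(x)$ be the fraction that unanimously accept $x$, and $u(x)$ the fraction that split $x$.
\STATE Publish $p(x)=q(x)\,\one[u(x)\le\varepsilon]$ and observe one agent.
\ENDFOR
\STATE $L_{k+1}\gets L_k+\err_{W_k}$, where $W_k$ lists the $n$ observations of the phase.
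\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:agn}
For every $\cD$ and every upward response, Algorithm~\ref{alg:agn} runs for $T=O(d^2/\varepsilon^5)$ rounds and satisfies
\[
\E\Big[\sum_{t=1}^T|p_t(x_t)-y_t|-\min_{f\in\cH}\sum_{t=1}^T\one[f(x_t)\ne y_t]\Big]\le O(\varepsilon T).
\]
It draws $\mathrm{poly}(d,d^*,1/\varepsilon)$ unlabeled samples. Each value $p_t(x)$ can be computed with $2N$ calls to an ERM oracle for $\cH$, on inputs of size $\mathrm{poly}(d,1/\varepsilon)$.
\end{theorem}

\begin{proof}
Break all ties between minimizers by a fixed well-ordering of $\cH$.

\emph{Committees rarely split.} Fix $L$, and let $x\sim\cD$ be independent of $\xi$. For $b\in\{0,1\}$, let $\mu_b$ be the minimum of $L-\xi$ over concepts with $f(x)=b$, or $\infty$ if there is none. Then $C(L,\xi)$ splits $x$ exactly when $|\mu_0-\mu_1|\le1$.

For $\sigma\in\{-1,1\}$, let $g_\sigma$ minimize $L(f)-\xi(f)-2\sigma f(x)$. Comparing $\mu_0$ with $\mu_1-2\sigma$ shows that $g_1(x)\ge g_{-1}(x)$ always, and that $g_1(x)-g_{-1}(x)=1$ when $x$ is split. Take $\sigma$ uniform and set $(s_{m+1},\sigma_{m+1})=(x,\sigma)$. The concept $g_\sigma$ is a symmetric function of the $m+1$ i.i.d.\ pairs $(s_i,\sigma_i)$. So by (F3),
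\begin{equation}\label{eq:split2}
\Pr[C(L,\xi)\text{ splits }x]\le2\,\E[\sigma g_\sigma(x)]=\frac2{m+1}\,\E\sum_{i=1}^{m+1}\sigma_ig_\sigma(s_i)\le2c\sqrt{d/m}\le2c\varepsilon^2.
\end{equation}

\emph{The next leader is on the committee.} Let $f_k^\xi$ minimize $L_k-\xi$. Since $0\le L_{k+1}-L_k\le1$,
\[
(L_k-\xi)(f_{k+1}^\xi)\le(L_{k+1}-\xi)(f_{k+1}^\xi)\le(L_{k+1}-\xi)(f_k^\xi)\le(L_k-\xi)(f_k^\xi)+1.
\]
So $f_{k+1}^\xi\in C(L_k,\xi)$, whatever the observations $W_k$ are.

\emph{The loss in one phase.} Condition on the history before phase $k$. The rounds of the phase are then i.i.d.\ trials. Their expected loss equals that of one more independent trial, with seeds $\xi_i$, classifier $p$ and observation $(x,y)$. By the previous step, $\frac1N\sum_if_{k+1}^{\xi_i}(x)$ lies between $q(x)$ and $q(x)+u(x)$. Hence
\[
|p(x)-y|\le\frac1N\sum_i\one[f_{k+1}^{\xi_i}(x)\ne y]+\varepsilon+\one[u(x)>\varepsilon].
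\]
We have $p=0$ wherever $u>\varepsilon$, and the response is upward. So the last term has expectation at most $2c\varepsilon$, by \eqref{eq:split2} and Markov's inequality. Apply Lemma~\ref{lem:transfer} to the first term, with $g_{W_k,\xi}=f_{k+1}^\xi$. For an independent seed $\xi$, the expected loss per round of phase $k$ is at most
\begin{equation}\label{eq:phase}
\E\big[\err_{W_k}(f_{k+1}^\xi)\big]+(4c+1)\varepsilon.
\end{equation}

\emph{Summing over phases.} Use one seed $\xi$, independent of the whole run. We have
\[
\min(L_{k+1}-\xi)-\min(L_k-\xi)\ge\err_{W_k}(f_{k+1}^\xi).
\]
Summing over $k$ gives
\[
\sum_{k=1}^K\err_{W_k}(f_{k+1}^\xi)\le\min_fL_{K+1}(f)+2\max_f|\xi(f)|.
\]
By (F3), the last term has expectation at most $4c\sqrt{dm}=O(\varepsilon K)$. Also, $nL_{K+1}(f)$ is the total number of errors of $f$. Multiplying \eqref{eq:phase} by $n$ and summing over $k$ proves the regret bound, with $T=nK$.

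\emph{Computation.} The vote of a committee on $x$ is determined by $\mu_0$ and $\mu_1$. Up to an additive constant, $n(L_k-\xi)(f)$ counts the errors of $f$ on the observations of earlier phases together with $2n$ copies of each $(s_i,\frac{1+\sigma_i}2)$. Add more copies of $(x,b)$ than there are other examples. One ERM call then computes $\mu_b$, or shows that it is infinite.
\end{proof}

\subsection{Instantiation for label noise}

Suppose that an agent who ends at $x$ has label $1$ with probability $\eta(x)$, and that some $f^*\in\cH$ is a Bayes classifier for $\eta$. This includes random classification noise and Massart noise, and it allows noise rates arbitrarily close to $1/2$. In this setting deterministic classifiers suffice.

\begin{corollary}
For every $\cD$ and every upward response with such labels, $O(d^2/\varepsilon^5)$ rounds and $\mathrm{poly}(d,d^*,1/\varepsilon)$ unlabeled samples suffice to output $\hat h:\cX\to\{0,1\}$ with
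\[
\E\Big[\Loss(\hat h)-\Pr_{P_{\hat h}}[f^*(x)\ne y]\Big]\le O(\varepsilon).
\]
That is, in expectation $\hat h$ is within $O(\varepsilon)$ of the Bayes error on the population it induces.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:agn}, but publish $h_t=\one[p_t>1/2]$. Viewed as a response to $p_t$, the agents' behavior is still upward, because $p_t(x)=0$ implies $h_t(x)=0$. At a point $x$, the expected excess loss of any $p$ over $f^*$ is $|2\eta(x)-1|\cdot|p(x)-f^*(x)|$. Since $|h_t-f^*|\le2|p_t-f^*|$, Theorem~\ref{thm:agn} bounds the total expected excess loss of the $h_t$ by $O(\varepsilon T)$. Output a uniformly random $h_t$.
\end{proof}

Sharma and Sun attain the Bayes error exactly and without deployments, for homogeneous halfspaces with isotropic log-concave data and angular improvement sets. The corollary loses an additive $O(\varepsilon)$ and removes all three restrictions.

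\subsection{Comparison with strategic classification}

In strategic classification~\cite{hardt}, an agent keeps its original label when it moves. Such agents also never move to a point where they are sure to be rejected. So Theorem~\ref{thm:agn} applies to them, and to any mixture of gaming and improvement. If $\hat p$ is a uniformly random one of $p_1,\dots,p_T$, then
\[
\E_{\hat p}\,\E_{P_{\hat p}}|\hat p(x)-y|\le\inf_{f\in\cH}\E_{\hat p}\Pr_{P_{\hat p}}[f(x)\ne y]+O(\varepsilon).
\]
This is approximate performative stability~\cite{perdomo} of the law of $\hat p$: retraining on the induced population gains almost nothing. It does not imply Stackelberg optimality under gaming, because the benchmark $f$ is evaluated on the responses to our classifiers. In the realizable improvement setting the distinction vanishes, since $f^*$ is correct on every induced population.

\section{Conclusion}

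Once the learner can observe the effects of its classifiers, finite VC-dimension again characterizes learnability, however the agents are able to improve. Conservative classification keeps the number of mistakes polynomial in the VC-dimension. The real cost of improving agents lies in unlabeled data, and it can be exponential.

Several questions remain. We do not know whether the factor $d^2$ in the mistake bound can be lowered to $d$, and we have not optimized the agnostic rate. The agent in Theorem~\ref{thm:lower} seeks out false positives only when the classifier is generous. It is open whether $\mathrm{poly}(d)$ samples suffice when agents always reveal a false positive if they can reach one. It would also be useful to treat learners that see labels only for the agents they accept.

\begin{thebibliography}{99}\small
\bibitem{aby} S. Ahmadi, A. Blum, K. Yang. Fundamental bounds on online strategic classification. EC, 2023.
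\bibitem{angluin} D. Angluin. Queries and concept learning. \emph{Machine Learning}, 1988.
\bibitem{abd} S. Ashkezari, S. Ben-David. Online learning with improving agents: multiclass, budgeted agents and bandit learners. arXiv:2602.17103, 2026.
\bibitem{assouad} P. Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 1983.
\bibitem{attias} I. Attias, A. Blum, K. Naggita, D. Saless, D. Sharma, M. Walter. PAC learning with improvements. arXiv:2503.03184, 2025.
\bibitem{begny} M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
\bibitem{bdgr} A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
\bibitem{cmms} L. Cohen, Y. Mansour, S. Moran, H. Shao. Learnability gaps of strategic classification. COLT, 2024.
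\bibitem{eg} E. Edelman, S. Goel. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.
\bibitem{fp} G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. Preprint, 2026.
\bibitem{filmus} Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
\bibitem{ghms} S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS, 2023.
\bibitem{hhsy} N. Haghtalab, Y. Han, A. Shetty, K. Yang. Oracle-efficient online learning for smoothed adversaries. NeurIPS, 2022.
\bibitem{hkkt} S. Hanneke, A. Kalai, G. Kamath, C. Tzamos. Actively avoiding nonsense in generative models. COLT, 2018.
\bibitem{hmvz} S. Hanneke, A. Mehrotra, G. Velegkas, M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.
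\bibitem{hardt} M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS, 2016.
\bibitem{hlw} D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 1994.
\bibitem{hkn} J. Hubi\v{c}ka, M. Kone\v{c}n\'y, J. Ne\v{s}et\v{r}il. All those EPPA classes (strengthenings of the Herwig--Lascar theorem). \emph{Transactions of the AMS}, 2022.
\bibitem{isn} M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. Globecom, 1987.
\bibitem{kv} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. \emph{JCSS}, 2005.
\bibitem{little} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 1988.
\bibitem{m26a} O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.
\bibitem{m26b} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
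\bibitem{mhs19} O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
\bibitem{mhs21} O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. COLT, 2021.
\bibitem{my} S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. \emph{JACM}, 2016.
\bibitem{nat} B. K. Natarajan. On learning Boolean functions. STOC, 1987.
\bibitem{perdomo} J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner, M. Hardt. Performative prediction. ICML, 2020.
\bibitem{ss} D. Sharma, A. Sun. Conservative classifiers do consistently well with improving agents: characterizing statistical and online learning. arXiv preprint, June 2025.
\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yb} J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.
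\end{thebibliography}

\appendix
\section{Additional related work}\label{app}

\begin{itemize}
\item \textbf{Improving and strategic agents.} The online results of \cite{ss,abd} allow an adversarial sequence of starting points on a known graph. Ashkezari and Ben-David~\cite{abd} characterize the deterministic mistake bound there by a Littlestone-type dimension. Our starting points are i.i.d., and the graph is unknown and unrestricted. Observing the final position is standard in online strategic classification \cite{aby,cmms}. For the Stackelberg objective under gaming, the class induced by manipulation can have infinite VC-dimension even when $d=1$~\cite{filmus}. The link between regret and stable mixtures is due to Farina and Perdomo~\cite{fp}. Theorem~\ref{thm:agn} supplies vanishing regret for classes that are not online learnable.

\item \textbf{Abstention under adversarial injections.} Goel et al.~\cite{ghms} obtain $O(d^2\log T)$ errors with exact knowledge of $\cD$, using shattering probabilities as a potential. Our $\Psi$ is an entropic relative of that potential. For unknown $\cD$ and adaptive adversaries, existing results assume finite reduction dimension \cite{yb,begny}, finite inference or certificate dimension~\cite{eg}, or a bracketing condition~\cite{m26a}. Our theorems do not address that model, in which the adversary has memory and clean samples are not identified.

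\item \textbf{Robust learning and the dual class.} Approximating a distribution over concepts by a sample whose size is governed by $d^*$ is an idea of Moran and Yehudayoff~\cite{my}. It was used for robust learning in~\cite{mhs19}, and Montasser~\cite{m26b} recently removed $d^*$ from the sample complexity of that problem. Theorem~\ref{thm:lower} rules out the analogous improvement here. For unknown perturbation sets, the general upper bounds of~\cite{mhs21} use the Littlestone dimension.

\item \textbf{One-sided error with queries.} Hanneke et al.~\cite{hmvz} characterize learning without false positives from positive examples and membership queries. Earlier work~\cite{hkkt} uses validity queries to avoid invalid outputs in generative models. Those queries test single points, whereas a subset query tests a whole classifier.

\item \textbf{Other tools.} The telescoping step in Theorem~\ref{thm:agn} is the be-the-leader argument~\cite{kv}. Perturbation by randomly labeled samples appears in smoothed online learning \cite{bdgr,hhsy}. In Lemma~\ref{lem:hide}, the parity tags follow constructions for extending partial automorphisms~\cite{hkn}, and the shares are the secret-sharing scheme of Ito, Saito and Nishizeki~\cite{isn}.
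\end{itemize}

\end{document}
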